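\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{^{\rm t}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Prime-power thresholds for moment-based inference\\
in discrete Student-type distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-4em}

\begin{abstract}
\noindent
We study the information in the exact values of the first $k$ sample moments of $n$ observations from a regular family of integer-valued distributions with power tails. For $k\to\infty$ it is asymptotically a step function of $k/\log n$. There is one threshold for each prime power, and we compute the information between consecutive thresholds. The result is applied to the members of Pearson's quadratic $q$ subfamily that are supported on all the integers. For these, efficient estimation on compact parameter sets is possible if and only if $k/\log n\to\infty$. If the eighth moment is finite and the tenth is not, the four-moment estimator of Afendras is asymptotically optimal among all functions of $k$ sample moments when $k-\log_4n\to-\infty$, and it can be improved at almost every parameter when $k-\log_4n\to+\infty$. If the eighth moment is infinite and $k-\log_4n\to-\infty$, an estimator can be $\sqrt n$-consistent only on a null set of parameters.
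\end{abstract}

\noindent{\footnotesize{\sc Mathematics Subject Classification:} 62F12, 62B15, 11C08.}

\section{Introduction}\label{sec1}

Let $X$ be an integer-valued random variable with probability mass function (p.m.f.) $p$ and finite mean $\mu$. It belongs to Pearson's quadratic $q$ subfamily, also called the cumulative Ord family, when
\begin{equation}\label{qua}
\sum_{i\le j}(\mu-i)p(i)=q(j)p(j),\quad j\in\Z,\qquad q(j)=\delta(j-\mu)^2+\beta(j-\mu)+\gamma .
\end{equation}
We are concerned with the members whose support is $\Z$, the discrete Student-type distributions. Put $\underline q(j)=q(j)+j-\mu$. By \cite[Section 3]{ABP}, these members are indexed by the open set
\[
\Theta=\big\{\theta=(\mu,\delta,\beta,\gamma)\tr:\ \delta>0,\ \ q(j)>0\text{ and }\underline q(j)>0\text{ for all }j\in\Z\big\},
\]
and the p.m.f.\ $p_\theta$ is given by
\begin{equation}\label{rec}
\underline q(j+1)\,p_\theta(j+1)=q(j)\,p_\theta(j).
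\end{equation}
The moment of order $t$ is finite exactly when $t<1+1/\delta$.

Afendras \cite{Af} used a Stein-type covariance identity to write $\theta$ as a rational function of the first four moments. Inserting the sample moments gives an estimator $\widetilde\theta_n$. He proved that $\sqrt n(\widetilde\theta_n-\theta)$ has a limit law $N_4(0,\mathbb D)$ when the eighth moment is finite, that is, when $\delta<1/7$. We ask how far the matrix $\mathbb D$ and the condition $\delta<1/7$ can be improved by \emph{any} function of
\[
T_{n,k}=\Big(\frac1n\sum_{i=1}^nX_i^t\Big)_{1\le t\le k},
\]
where $X_1,\dots,X_n$ is a random sample and $k=k_n$ may grow with $n$.

The efficiency of moment methods in Pearson's system has been discussed since Fisher \cite{Fi}. Kagan \cite{Ka} introduced the Fisher information contained in a finite-dimensional linear space, such as a space of polynomials, and a method of moments adapted to it; see also \cite{Ha,Ja}. That theory concerns square-integrable functions, so here it covers only the sample moments of order below $(1+1/\delta)/2$. Efficient Stein-type estimators for continuous families were obtained in \cite{EFGPS}; they use test functions that are in general not polynomials. Le Cam and Yang \cite{LY} studied when local asymptotic normality survives a reduction of the data. We know of no earlier information bound for arbitrary functions of a growing number of sample moments of heavy-tailed integer data.

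The answer depends on arithmetic. Expanding $(-1)^x=(1-2)^x$ gives
\[
\sum_{i=1}^n(-1)^{X_i}\equiv\sum_{t=0}^k(-2)^t\sum_{i=1}^n\binom{X_i}{t}\pmod{2^{k+1}},
\]
and the right side is a function of $T_{n,k}$. The left side has fluctuations of order $\sqrt n$. Once $2^k$ is much larger than $\sqrt n$, the moments therefore disclose the fluctuation in the number of even observations. Every prime power has a similar effect. Our main result says that, to first order, the higher moments disclose nothing else.

For a prime power $m=\ell^a$, $a\ge1$, put $\rho_m=\ell^{1/\varphi(m)}$, where $\varphi$ is Euler's function. These numbers are distinct and tend to $1$. List the prime powers as $m_1,m_2,\dots$ in decreasing order of $\rho_m$, and set $c_\nu=1/(2\log\rho_{m_\nu})$. In particular, $c_1\log n=\log_4n$.

\begin{center}\footnotesize
{\bf Table 1.} The first ten thresholds.\\[.6ex]
\begin{tabular}{lcccccccccc}
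\hline
$\nu$&1&2&3&4&5&6&7&8&9&10\\
$m_\nu$&2&3&5&4&7&11&13&9&17&8\\
$c_\nu$&0.721&0.910&1.243&1.443&1.542&2.085&2.339&2.731&2.824&2.885\\
\hline
\end{tabular}
\end{center}

Theorem \ref{main} shows that, between $c_\nu\log n$ and $c_{\nu+1}\log n$, the statistic $T_{n,k}$ carries exactly the information contained in the span of the square-integrable functions $j^t\zeta^j$, where $\zeta$ is $1$ or a root of unity of order $m_1,\dots,m_\nu$. The theorem holds for regular families with power tails on $\Z$ or on the nonnegative integers. For the family $\Theta$ it has the following consequences.
\begin{itemize}
\item[(i)] Let $1/9\le\delta<1/7$. If $k_n-\log_4n\to-\infty$, the matrix $\mathbb D$ cannot be improved by a regular estimator. If $k_n-\log_4n\to+\infty$, it can be improved for almost every $\theta$ (Theorem \ref{four}).
\item[(ii)] If $k_n-\log_4n\to-\infty$, an estimator can be $\sqrt n$-consistent only on a null subset of $\{\delta\ge1/7\}$ (Theorem \ref{four}). On any compact subset of $\Theta$, a suitable multiple of $\log n$ moments suffices for $\sqrt n$-consistency (Theorem \ref{eff}).
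\item[(iii)] Efficient estimation on compact subsets of $\Theta$ is possible if and only if $k_n/\log n\to\infty$ (Theorem \ref{eff}).
\item[(iv)] For almost every $\theta$ with $\delta<1$, the information jumps at every threshold (Theorem \ref{strict}).
\end{itemize}
Section \ref{sec5} gives the corresponding threshold for tests when $1/7\le\delta<1/5$.

\begin{rem}
The lower bounds remain true if the moments are rounded. The procedures that attain them use the exact moments, and we make no claim about their computational cost or small-sample behaviour. We do not describe the limit inside the bounded windows $k_n=c_\nu\log n+O(1)$.
\end{rem}

\section{Samples with Equal Moments}\label{sec2}

Two samples $(x_i)$ and $(x_i')$ of size $n$ have the same first $k$ moments if and only if
\begin{equation}\label{diff}
D(z)=\sum_iz^{x_i}-\sum_iz^{x_i'}
\end{equation}
is divisible by $(z-1)^{k+1}$ in $\Z[z,z^{-1}]$. In this section we study such multiples when their coefficients are of order $\sqrt n$.

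Write $D_j$ for the coefficient of $z^j$ in $D$, and put $\|D\|=\max_{|z|=1}|D(z)|$ and $D^{[t]}(z)=\sum_jj^tD_jz^j$. Let $\Phi_m$ be the $m$-th cyclotomic polynomial. Recall that $\Phi_m(1)=\ell$ if $m=\ell^a$, and $\Phi_m(1)=1$ for all other $m>1$. For $\nu\ge0$ let
\[
\Psi_\nu(z)=(z-1)\Phi_{m_1}(z)\cdots\Phi_{m_\nu}(z),
\]
and let $Z_\nu$ be the set of zeros of $\Psi_\nu$.

The first lemma is the standard argument that forces cyclotomic factors on polynomials of small height; cf.\ \cite{BV,BM,Bo}.

\begin{lem}\label{norm}
Let $D\in(z-1)^K\Z[z,z^{-1}]$, let $0\le t<K$, and let $m$ be a prime power. If $|D^{[t]}(\zeta)|<\rho_m^{K-t}$ for all primitive $m$-th roots of unity $\zeta$, then all these values are zero.
\end{lem}

\begin{proof}
Since $(z-1)^{K-t}$ divides $D^{[t]}$, the product of the $\varphi(m)$ values is an integer multiple of $\Phi_m(1)^{K-t}=\rho_m^{(K-t)\varphi(m)}$. Hence the product is zero. The values are algebraic conjugates, so each of them is zero.
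\end{proof}

The next lemma shows that the constants $\rho_m$ are best possible and that no other zero is forced. For $\xi\in\mathbb C\setminus\{1\}$ put $\rho(\xi)=\rho_m$ if $\xi$ is a root of unity of prime-power order $m$, and $\rho(\xi)=1$ otherwise. We use products of the type introduced by Erd\H{o}s and Szekeres \cite{ES}.

\begin{lem}\label{sharp}
If $\xi\ne1$ and $\lambda>\rho(\xi)$, there are $b\ge1$ and $P\in(z-1)^b\Z[z]$ with $P(\xi)\ne0$ and $\|P\|\le\lambda^b$.
\end{lem}

\begin{proof}
Let $m$ be the order of $\xi$ if $\xi$ is a root of unity, and let $m=1$ otherwise. Define
\[
P_N(z)=\prod_{d\le d_N,\ d\ne m}\Phi_d(z)\ \prod_{1\le a\le mN,\ (a,m)=1}(1-z^a),
\]
where $d_N\to\infty$ so slowly that the first product has norm $e^{o(N)}$. Then $P_N(\xi)\neq0$, and $P_N$ is divisible by $(z-1)^{b_N}$ with $b_N=\varphi(m)N$. On the unit circle, $g_N=b_N^{-1}\log|P_N|\le\log2+o(1)$ uniformly. We claim that $\limsup g_N(z)\le\log\rho(\xi)$ at each point $z$ of the circle.

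If $z$ is not a root of unity, the powers $z^a$ are equidistributed as $a$ runs through any residue class modulo $m$. Truncating the logarithm from below and using $\int_0^{2\pi}\log|1-e^{it}|\,dt=0$, we get $\limsup g_N(z)\le0$. If $z=1$, or if $z$ is a root of unity of order other than $m$, then $P_N(z)=0$ for large $N$. If $z$ has order $m>1$, the second product equals $\Phi_m(1)^N=\rho(\xi)^{b_N}$. This proves the claim.

The continuous functions $u_N=(g_N-\log\rho(\xi))^+$ are thus uniformly bounded and tend to zero pointwise. They therefore tend to zero weakly in the space of continuous functions on the circle. By Mazur's theorem, some finite convex combination $\sum w_Nu_N$ has maximum less than $\log(\lambda/\rho(\xi))$. We may take the weights rational. Choose an integer $b\ge1$ such that all $bw_N/b_N$ are integers, and put $P=\prod P_N^{\,bw_N/b_N}$.
\end{proof}

\begin{lem}\label{round}
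Fix $\nu\ge0$ and $\lambda>\rho_{m_{\nu+1}}$. There is an integer $C$ with the following property. For every $K\ge1$ and every nonzero $F\in\R[z]$ divisible by $\Psi_\nu^{CK}$, there is $D\in(z-1)^K\Z[z]$ with
\[
\deg D\le\deg F,\qquad\|D-F\|\le C\lambda^K\deg F .
\]
\end{lem}

\begin{proof}
We have $\lambda>\rho(\xi)$ for all $\xi\notin Z_\nu$. Apply Lemma \ref{sharp} with $\xi=0$ to obtain $P_1$, and then apply it to each zero of $P_1$ outside $Z_\nu$. This gives $P_i\in(z-1)^{b_i}\Z[z]$, $1\le i\le N$, with $\|P_i\|\le\lambda^{b_i}$ and with all common zeros in $Z_\nu$.

The polynomials $G_i=P_i^{\lceil K/b_i\rceil}$ lie in $(z-1)^K\Z[z]$. For an integer $C_0$ independent of $K$, they satisfy $\deg G_i\le C_0K$ and $\|G_i\|\le C_0\lambda^K$. Their greatest common divisor in $\R[z]$ divides $\Psi_\nu^{C_0K}$.

Take $C=2NC_0$. Then $F=\sum Q_iG_i$ with $Q_i\in\R[z]$. Reducing $Q_2,\dots,Q_N$ modulo $G_1$, we can arrange that $\deg Q_iG_i\le2C_0K\le\deg F$ for $i\ge2$. It follows that $\deg Q_1G_1\le\deg F$ as well. Each $Q_i$ has at most $\deg F$ coefficients, and rounding them to integers gives $D$.
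\end{proof}

\begin{theo}\label{approx}
Fix $\nu\ge0$ and $\alpha>0$, and suppose that $k_n-c_{\nu+1}\log n\to-\infty$. For every sufficiently large integer $R$ and every $t\in\R$, there are $D_n\in(z-1)^{k_n+1}\Z[z]$ of degree at most $d_n$ such that $d_n^{3+\alpha}=o(n)$ and
\[
\sum_j(1+j)^{1+\alpha}\Big(n^{-1/2}D_{n,j}-t\,(\Psi_\nu^R)_j\Big)^2\to0 .
\]
\end{theo}

\begin{proof}
Put $K=k_n+1$, $m=m_{\nu+1}$ and $\rho=\rho_m$, and let $\ell$ be the prime dividing $m$. The hypothesis says that $\rho^K=o(\sqrt n)$. Choose $\eps\in(0,1/2)$ such that $\lambda=\rho^{1-2\eps}>\rho_{m_{\nu+2}}$. For large $n$ we have $\lambda^K\le n^{1/2-\eps}$ and $K\le c_{\nu+1}\log n$. Let $C$ be the constant of Lemma \ref{round} for $\nu+1$ and $\lambda$, and put $\eta=\eps/(3+\alpha)$. Below, implied constants may depend on $R$ and $t$, but $C,C_1,C_2$ do not.

\emph{Step 1: the roots of order $m$.}
The polynomial $W=\prod_{1\le a<m,\ (a,m)=1}(1-z^a)$ is divisible by $(z-1)^{\varphi(m)}$ and equals $\ell$ at the zeros of $\Phi_m$. Thus $\Phi_m$ divides $\ell-W$. Put $e=\lceil K/\varphi(m)\rceil$ and expand $(W+(\ell-W))^{e+R}$ by the binomial theorem. Every term is divisible by $W^e$ or by $(\ell-W)^R$. Hence
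\[
\ell^{e+R}=B_1+\Phi_m^RB_2,\qquad B_1\in(z-1)^K\Z[z],\quad\deg B_i=O(K),\quad\|B_2\|=O(C_1^K).
\]
Since $\ell^{e+R}=O(\rho^K)=o(\sqrt n)$, there are integers $u_n=O(\sqrt n)$ with $u_n\ell^{e+R}/\sqrt n\to t$. We have
\[
u_n\ell^{e+R}\Psi_\nu^R=D'+F_0,\qquad D'=u_nB_1\Psi_\nu^R,\quad F_0=u_nB_2\Psi_{\nu+1}^R .
\]
Here $D'\in(z-1)^K\Z[z]$, and it remains to approximate $F_0$.

\emph{Step 2: raising the multiplicities.}
Put $w=\lceil n^\eta\rceil$ and
\[
U(z)=\Big(\frac{1+z+\dots+z^{w-1}}{w}\Big)^R,\qquad
F(z)=F_0(z)\prod_{\zeta\in Z_{\nu+1}}\big(1-U(\bar\zeta z)\big)^{CK}.
\]
The polynomial $F$ is real, because $Z_{\nu+1}$ is closed under conjugation. It is divisible by $\Psi_{\nu+1}^{CK}$, because $U(1)=1$. On the unit circle, $|U|\le1$ and $|z-\zeta|^R|U(\bar\zeta z)|\le(2/w)^R$. Also $|1-\prod_{i\le N}(1-x_i)|\le2^N\sum_{i\le N}|x_i|$ whenever all $|x_i|\le1$. Since $F_0$ contains the factor $\Psi_{\nu+1}^R$, we obtain
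\[
\|F-F_0\|=O\big(\sqrt n\,C_2^K\,w^{-R}\big).
\]
This is $O(1)$ as soon as $\eta R\ge1/2+c_{\nu+1}\log C_2$, which is our condition on $R$.

\emph{Step 3: rounding.}
All degrees above are at most some $d_n=O(n^\eta\log n)$, and so $d_n^{3+\alpha}=o(n^{2\eps})$. Lemma \ref{round} gives $D''\in(z-1)^K\Z[z]$ of degree at most $d_n$ with $\|D''-F_0\|=O(d_nn^{1/2-\eps})$; if $F=0$, take $D''=0$. Put $D_n=D'+D''$. Then $D_n-u_n\ell^{e+R}\Psi_\nu^R=D''-F_0$, and Parseval's identity gives
\[
\frac1n\sum_j(1+j)^{1+\alpha}(D''-F_0)_j^2=O\big(d_n^{3+\alpha}n^{-2\eps}\big)\to0 .\qedhere
\]
\end{proof}

\section{Asymptotic Distribution of the Likelihood Ratio}\label{sec3}

In this section $p$ is any p.m.f.\ with support $S=\Z$ or $S=\{0,1,\dots\}$ such that, for some $\alpha>0$ and $C>0$,
\begin{equation}\label{tail}
C^{-1}(1+|j|)^{-1-\alpha}\le p(j)\le C(1+|j|)^{-1-\alpha},\qquad j\in S .
\end{equation}
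Let $r$ be the greatest integer strictly less than $\alpha/2$. Let $V_\nu$ be the space of real functions on $S$ of the form
\begin{equation}\label{quasi}
f(j)=\sum_{\zeta\in Z_\nu}P_\zeta(j)\zeta^j,
\end{equation}
where the $P_\zeta$ are complex polynomials of degree at most $r$.

If a function of the form (\ref{quasi}) has largest degree $t$, then $f(j)=j^t(\chi(j)+o(1))$ with $\chi$ periodic and not identically zero. It therefore lies in $L^2(p)$ exactly when $t\le r$. The union of the spaces $V_\nu$ contains all functions of period $2^b$, $b\ge1$. These are dense in $L^2(p)$, since the indicator of $j+2^b\Z$ tends to that of $\{j\}$. Accordingly we put $V_\infty=L^2(p)$. Let $\Pi_\nu$ be the orthogonal projection onto $V_\nu$.

We say that a sequence $k_n$ lies on
\begin{itemize}
\item \emph{step $0$}, if $k_n\ge r$ and $k_n-c_1\log n\to-\infty$;
\item \emph{step $\nu$}, $1\le\nu<\infty$, if $k_n-c_\nu\log n\to+\infty$ and $k_n-c_{\nu+1}\log n\to-\infty$;
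\item \emph{step $\infty$}, if $k_n/\log n\to\infty$.
\end{itemize}
Write $T_n=T_{n,k_n}$ and $G_nf=n^{-1/2}\sum_{i=1}^n(f(X_i)-\E f)$. The first lemma recovers the sample means of the functions in $V_\nu$, which are linear functions of
\[
Y_n=\Big(\frac1n\sum_{i=1}^nX_i^t\zeta^{X_i}\Big)_{0\le t\le r,\ \zeta\in Z_\nu}.
\]

\begin{lem}\label{seen}
Let $k_n\ge r$ for large $n$ and, if $\nu\ge1$, let $k_n-c_\nu\log n\to+\infty$. To each statistic $y_n=y_n(T_n)$ one can associate a statistic $\widehat Y_n=\widehat Y_n(T_n)$ such that $\PP(\widehat Y_n=Y_n)\to1$ whenever $Y_n-y_n=O_P(n^{-1/2})$.
\end{lem}

\begin{proof}
For $\nu=0$, $Y_n$ is a function of $T_n$. Let $\nu\ge1$. Apply Lemma \ref{norm} to (\ref{diff}) for two samples with the same $T_n$. Their values of $Y_n$ are either equal or at distance at least $b_n=\rho_{m_\nu}^{k_n+1-r}/n$ in the maximum norm. Hence at most one value compatible with $T_n$ is at distance less than $b_n/2$ from $y_n$. Let $\widehat Y_n$ be this value if it exists, and $0$ otherwise. The conclusion follows because $\sqrt n\,b_n\to\infty$.
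\end{proof}

The second lemma will show that the orthogonal complement of $V_\nu$ is lost. We shift the frequencies by integer vectors that preserve $T_n$. Such moves are familiar from exact conditional inference \cite{DS}.

\begin{lem}\label{hidden}
Let $k_n-c_{\nu+1}\log n\to-\infty$, and let $g\in L^2(p)$ be orthogonal to $V_\nu$. There are statistics $\Lambda_n\ge0$ such that
\[
\E(\Lambda_n\mid T_n)\le1,\qquad\Lambda_n=\exp\big(G_ng-\tfrac12\E g^2\big)+o_P(1).
\]
\end{lem}

\begin{proof}
We first find $D_n\in(z-1)^{k_n+1}\Z[z,z^{-1}]$, with exponents in $S\cap[-d_n,d_n]$ and $1\le d_n^{3+\alpha}=o(n)$, such that
\begin{equation}\label{gn}
g_n(j):=\frac{D_{n,j}}{\sqrt n\,p(j)}\longrightarrow g(j)\quad\text{in }L^2(p).
\end{equation}
The set of functions that admit such an approximation is closed under addition and, by a diagonal argument, under limits in $L^2(p)$. Take $R>r$ large enough for Theorem \ref{approx}. By that theorem and (\ref{tail}), the set contains all real multiples of the functions
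\[
\psi_a(j)=(z^a\Psi_\nu^R)_j\big/p(j),\qquad a\in S .
\]
A function $f\in L^2(p)$ is orthogonal to every $\psi_a$ exactly when it satisfies on $S$ the linear recurrence with characteristic polynomial $\Psi_\nu^R$. The solutions of this recurrence are the functions (\ref{quasi}) with degrees less than $R$, and the square-integrable ones form $V_\nu$. So the $\psi_a$ span a dense subspace of $V_\nu^\perp$, which proves (\ref{gn}).

Let $N_j$ be the frequency of $j$ in the sample. Let $\pi_n$ be the multinomial p.m.f.\ of $N=(N_j)$, extended by zero to sequences with a negative entry. Identify $D_n$ with its sequence of coefficients, and put
\[
\Lambda_n=\pi_n(N-D_n)/\pi_n(N).
\]
Subtraction of $D_n$ is injective, and it preserves the sample size and the first $k_n$ power sums. Summing over the frequency sequences with a given value of $T_n$, we get $\E(\Lambda_n\mid T_n)\le1$.

For $j\in S\cap[-d_n,d_n]$ put $\lambda_j=np(j)$, $x_j=(N_j-\lambda_j)/\sqrt{\lambda_j}$ and $v_j=D_{n,j}/\sqrt{\lambda_j}$. Then
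\begin{equation}\label{small}
\E x_j^2\le1,\qquad\sum v_j^2=\E g_n^2=O(1),\qquad\sum\lambda_j^{-1/2}=O\big(d_n^{(3+\alpha)/2}n^{-1/2}\big)\to0 .
\end{equation}
By Chebyshev's inequality, with probability tending to one we have $|x_j|+|v_j|\le\sqrt{\lambda_j}/2$ for all these $j$. On this event we use $\sum_jD_{n,j}=0$ and apply $\log(1+u)=u+O(u^2)$ to each factor in the ratios of factorials. This gives
\[
\log\Lambda_n=\sum_j\log\frac{N_j!\,\lambda_j^{-D_{n,j}}}{(N_j-D_{n,j})!}
=\sum_j\Big[v_jx_j-\frac{v_j^2}2+O\Big(\frac{|v_j|(1+x_j^2+v_j^2)}{\sqrt{\lambda_j}}\Big)\Big].
\]
By (\ref{small}) the total error is $o_P(1)$. Finally, $\sum v_jx_j=G_ng_n=G_ng+o_P(1)$ and $\sum v_j^2\to\E g^2$.
\end{proof}

\begin{theo}\label{main}
Let $p_\theta$, with $\theta$ in an open subset of $\R^d$, be p.m.f.'s with support $S$. Fix a point $\theta$ at which the family is differentiable in quadratic mean, with score $s$, and suppose that $p=p_\theta$ satisfies {\rm(\ref{tail})}. Let $k_n$ lie on step $\nu$, $0\le\nu\le\infty$, and let $Q_{n,\theta}$ be the law of $T_n$. If $h_n\to h$, then under $p_\theta$
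\[
\log\frac{dQ_{n,\theta+h_n/\sqrt n}}{dQ_{n,\theta}}(T_n)=h\tr G_n(\Pi_\nu s)-\frac12h\tr J_\nu h+o_P(1),
\qquad J_\nu=\E\big[(\Pi_\nu s)(\Pi_\nu s)\tr\big].
\]
Thus the experiment of observing $T_n$ is locally asymptotically normal with information matrix $J_\nu$. The matrix $J_\infty$ is the Fisher information $I=\E(ss\tr)$.
\end{theo}

\begin{proof}
Let $L_n$ be the likelihood ratio of the whole sample. The likelihood ratio of $T_n$ is $\E(L_n\mid T_n)$. Write $h\tr s=f+g$ with $f\in V_\nu$ and $g\perp V_\nu$. Both have mean zero, since $1\in V_\nu$. By \cite[Theorem 7.2]{Va},
\[
L_n=\exp\big(G_nf-\tfrac12\E f^2\big)\exp\big(G_ng-\tfrac12\E g^2\big)+o_P(1).
\]
The $L_n$ and their limit law have mean one, so the $L_n$ are uniformly integrable.

There are functions $A_n$ of $T_n$ with $A_n=G_nf+o_P(1)$. For finite $\nu$, this is Lemma \ref{seen} with $y_n=\E Y_n$. For $\nu=\infty$, it follows from the same lemma, the density of $\bigcup_{\nu<\infty}V_\nu$ and a diagonal argument. Put
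\[
M_n=\min\big\{\exp\big(A_n-\tfrac12\E f^2\big),\,a_n\big\},
\]
where $a_n\to\infty$ so slowly that $\E M_n\to1$. Take $\Lambda_n$ from Lemma \ref{hidden}, or $\Lambda_n=1$ if $\nu=\infty$.

The variables $(L_n-M_n\Lambda_n)^+$ tend to zero in probability and are bounded by $L_n$, so their means tend to zero. Condition on $T_n$ and use $\E(\Lambda_n\mid T_n)\le1$. We obtain
\[
\E\big(\E(L_n\mid T_n)-M_n\big)^+\to0 .
\]
Since $\E L_n-\E M_n\to0$, it follows that $\E(L_n\mid T_n)-M_n\to0$ in $L^1$. As $\log M_n=O_P(1)$, we may take logarithms.
\end{proof}

\section{Moment Estimators}\label{sec4}

We return to the family $\Theta$, for which $\alpha=1+1/\delta$.

\subsection{The Information Matrices}

\begin{lem}\label{reg}
Let $\theta\in\Theta$.
\begin{itemize}
\item[(a)] Condition {\rm(\ref{tail})} holds, and the family is differentiable in quadratic mean at $\theta$.
\item[(b)] If $f(j)=O(|j|^t)$ with $t<\alpha$, then $\E_\theta f$ is real analytic near $\theta$, with gradient $\E(fs)$.
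\item[(c)] For every finite $\nu$, the matrix $I-J_\nu$ is positive definite.
\item[(d)] If $\delta\ge1/7$, there is a vector $h$ with $\delta$-coordinate $1$ such that $\Pi_0(h\tr s)=0$.
\end{itemize}
\end{lem}

\begin{proof}
As $|j|\to\infty$,
\begin{equation}\label{ratio}
\log\frac{q(j)}{\underline q(j+1)}=-\frac{2+1/\delta}{j}+O(j^{-2}),
\end{equation}
uniformly in a small complex neighbourhood of $\theta$. By (\ref{rec}), $p_\theta(j)/p_\theta(0)$ is holomorphic there, with modulus of exact order $(1+|j|)^{-2-{\rm Re}(1/\delta)}$. This gives (\ref{tail}) and (b). By Cauchy's estimates, $s(j)=O(\log(2+|j|))$ locally uniformly. Hence $I$ is continuous, and (a) follows from \cite[Lemma 7.6]{Va}.

(c) If $h\tr(I-J_\nu)h=0$, then $h\tr s\in V_\nu$. Its forward difference also lies in $V_\nu$, and it tends to zero by (\ref{ratio}) and Cauchy's estimates. The difference must then vanish, so $h\tr s$ is constant, and hence zero. By (b), the derivatives in the direction $h$ of $\mu$, of $p(j)$ and of the left side of (\ref{qua}) all vanish. So does the derivative of $q(j)$, for every $j$. Thus $h=0$.

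(d) Here $r\le3$. By (b) it suffices to vary $\delta$ while keeping the first $r$ moments fixed. If $r\le1$, keep $\mu$ fixed. If $r\ge2$, then $\delta<1/3$, and the central moments satisfy (see \cite[Theorem 2.1]{Af})
\begin{equation}\label{mom}
\gamma=(1-\delta)\mu_2,\qquad2\beta+1=(1-2\delta)\mu_3/\mu_2 .
\end{equation}
Keep $\mu$ fixed, and let $\beta$ and $\gamma$ follow (\ref{mom}) with $\mu_2$ and $\mu_3$ fixed.
\end{proof}

For finite $\nu$, let $f$ be a vector of functions which together with $1$ form a basis of $V_\nu$. Let $a(\theta)$ and $\Sigma(\theta)$ be its mean and covariance matrix, and let $\dot a$ be the Jacobian of $a$. By Lemma \ref{reg}(b),
\begin{equation}\label{gmm}
\Pi_\nu s=\dot a\tr\Sigma^{-1}(f-a),\qquad J_\nu=\dot a\tr\Sigma^{-1}\dot a .
\end{equation}
This is Kagan's information \cite{Ka} for the space $V_\nu$. We have $J_0\le J_1\le\dots$ and $J_\nu\to I$. We now show that none of the thresholds is redundant.

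\begin{theo}\label{strict}
For Lebesgue-almost every $\theta\in\Theta$ with $\delta<1$, we have $J_{\nu+1}\ne J_\nu$ for all $\nu\ge0$.
\end{theo}

\begin{proof}
Fix $\nu$ and $r\ge1$. The open set $\Theta_r=\{\theta\in\Theta:2r<\alpha<2r+2\}$ is connected, since it is convex in the coordinates formed by $\mu$ and the coefficients of $q$ in powers of $j$. By (\ref{gmm}) and Lemma \ref{reg}(b), $J_{\nu+1}-J_\nu$ is analytic on $\Theta_r$. It is enough to find one point of $\Theta_r$ where it is not zero.

Take $\mu=r/2$ and $q(j)=((j-r)^2+\eps)/(2r)$, with $\eps>0$. Then $\underline q(j)=(j^2+\eps)/(2r)$ and $\alpha=2r+1$. Equation (\ref{rec}) gives one of Ord's distributions \cite{Ord},
\[
p_\eps(j)=c(\eps)\,\eps\prod_{l=0}^r\frac1{(j-l)^2+\eps},
\]
where $c$ is smooth at $0$ and $c(0)>0$. Put $B=\{0,\dots,r\}$ and $\omega(j)=\prod_{l\in B}(j-l)$. As $\eps\to0$, $p_\eps$ has a positive limit on $B$, while $p_\eps(j)=c(0)\eps\,\omega(j)^{-2}(1+O(\eps))$ uniformly outside $B$. The function $\sigma_\eps=\eps\,\partial_\eps\log p_\eps$ is a multiple of the $\gamma$-coordinate of $s$, and $\sigma_\eps(j)=1_{\{j\notin B\}}+O(\eps)$ uniformly. Hence, with distance in $L^2(p_\eps)$,
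\[
\frac{{\rm dist}^2(\sigma_\eps,V_\nu)}{c(0)\eps}\longrightarrow
e_\nu:=\min\Big\{\sum_{j\notin B}\frac{(1-f(j))^2}{\omega(j)^2}:\ f\in V_\nu,\ f|_B=0\Big\}.
\]
Indeed, the upper bound is immediate. For the lower bound, the projections of $\sigma_\eps$ stay bounded in the finite-dimensional space $V_\nu$, and their limit points vanish on $B$. It remains to prove that $e_{\nu+1}<e_\nu$.

The arguments of the points of $Z_\nu$ divide $(0,2\pi)$ into $|Z_\nu|$ intervals. Let $\mathcal S_\nu$ be the space of functions that are, on each interval, complex linear combinations of $e^{-ilt}$, $l\in B$. Write $\widehat H(j)=\int_0^{2\pi}H(t)e^{ijt}dt$. Integrating over each interval shows that $H\mapsto\omega\widehat H$ maps $\mathcal S_\nu$ into the complexification of $\{f\in V_\nu:f|_B=0\}$. The domain has dimension $|Z_\nu|(r+1)$, and the target has dimension $(|Z_\nu|-1)(r+1)$. The kernel is spanned by the $r+1$ functions $e^{-ilt}$, $l\in B$. So the map is onto.

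For $H_*(t)=t(1-e^{-it})^r$ and $j\notin B$,
\[
\widehat H_*(j)=\frac{2\pi}{i}\sum_{l=0}^r\binom rl\frac{(-1)^l}{j-l}=\frac{2\pi(-1)^rr!}{i\,\omega(j)} .
\]
The coefficients with $j\in B$ can be matched by elements of the kernel. By Parseval's identity, $e_\nu$ is therefore a fixed multiple of the squared distance from $H_*$ to $\mathcal S_\nu$ in $L^2(0,2\pi)$. Multiply by $e^{irt/2}$, and note that $e^{i(r/2-l)t}=\sin^r(t/2)(x+i)^{r-l}(x-i)^l$ with $x=\cot(t/2)$. We get
\[
e_\nu=C_r\min_P\int_0^{2\pi}\big(t-P(\cot(t/2))\big)^2\sin^{2r}(t/2)\,dt,\qquad C_r>0,
\]
where, on each interval of the partition, $P$ is a real polynomial of degree at most $r$.

The partition for $\nu+1$ splits some interval of the partition for $\nu$. Let $P$ be the optimal polynomial on that interval. If $e_{\nu+1}=e_\nu$, then $P$ is also optimal on two disjoint subintervals. On each of them the residual $\phi(x)=2\,{\rm arccot}\,x-P(x)$ is orthogonal, for a positive weight, to all polynomials of degree at most $r$. It therefore changes sign at least $r+1$ times on each. By Rolle's theorem, $\phi^{(r+1)}$ has at least $r+1$ real zeros. But $\phi^{(r+1)}=-2(d/dx)^r(1+x^2)^{-1}$ is a nonzero rational function whose numerator has degree $r$. This is a contradiction.
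\end{proof}

\subsection{Lower Bounds and Their Attainment}

From now on, an \emph{estimator} is a sequence of functions of $T_n$. It is \emph{regular} at $\theta$ if $\sqrt n(\widehat\theta_n-\theta_n)$ has the same limit law under $\theta_n=\theta+h/\sqrt n$ for every $h$. It is \emph{efficient} if, in addition, that law is $N_4(0,I^{-1})$.

\begin{theo}\label{bound}
Let $\theta\in\Theta$, and let $k_n$ lie on a finite step $\nu$.
\begin{itemize}
\item[(a)] Suppose that $J_\nu$ is nonsingular. The limit law of any regular estimator has $N_4(0,J_\nu^{-1})$ as a convolution factor. For every estimator and every $v\in\R^4$,
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|\theta'-\theta|\le M/\sqrt n}n\,\E_{\theta'}\big(v\tr(\widehat\theta_n-\theta')\big)^2\ge v\tr J_\nu^{-1}v .
\]
\item[(b)] If $\delta<1/7$, then $J_\nu$ is nonsingular. There is an estimator, constructed without knowledge of $\theta$, that is regular with limit law $N_4(0,J_\nu^{-1})$.
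\end{itemize}
\end{theo}

\begin{proof}
(a) These are the conclusions of the convolution and local asymptotic minimax theorems \cite[Theorems 3.11.2 and 3.11.5]{VW} for a locally asymptotically normal experiment with information $J_\nu$. They apply by Theorem \ref{main}.

(b) Here $r\ge4$, and $\theta$ is a smooth function of the first four moments. So $\dot a$ in (\ref{gmm}) has rank $4$, and $J_\nu$ is nonsingular. The estimator $\widetilde\theta_n$ of \cite{Af} is a $\sqrt n$-consistent function of $T_n$. With probability tending to one it lies in $\Theta$, and $r$ is the greatest integer less than $(1+1/\widetilde\delta_n)/2-n^{-1/4}$. We may thus treat $r$ as known.

Lemma \ref{seen}, with $y_n$ the mean of $Y_n$ at the parameter $\widetilde\theta_n$, recovers the sample mean $\overline f_n$ of $f$ with probability tending to one. Put
\begin{equation}\label{onestep}
\widehat\theta_n=\widetilde\theta_n+\big(\dot a\tr\Sigma^{-1}\dot a\big)^{-1}\dot a\tr\Sigma^{-1}\big(\overline f_n-a\big),
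\end{equation}
where $a$, $\dot a$ and $\Sigma$ are evaluated at $\widetilde\theta_n$. If a term is undefined, define $\widehat\theta_n$ arbitrarily. Taylor's formula and (\ref{gmm}) give $\sqrt n(\widehat\theta_n-\theta)=J_\nu^{-1}G_n(\Pi_\nu s)+o_P(1)$. Regularity follows from Le Cam's third lemma.
\end{proof}

We can now answer the question of Section \ref{sec1} about the four-moment estimator.

\begin{theo}\label{four}
\begin{itemize}
\item[(a)] Let $1/9\le\delta<1/7$. Then $\mathbb D=J_0^{-1}$. If $k_n-\log_4n\to-\infty$, the lower bounds of Theorem {\rm\ref{bound}(a)} hold with the matrix $\mathbb D$. If $k_n-\log_4n\to+\infty$, there is a regular estimator with limit law $N_4(0,J_1^{-1})$, where $J_1^{-1}\le\mathbb D$ always and $J_1^{-1}\ne\mathbb D$ for almost every such $\theta$.
\item[(b)] Let $k_n-\log_4n\to-\infty$, and let $\widehat\delta_n$ be any estimator. The set of $\theta\in\Theta$ with $\delta\ge1/7$ at which $\sqrt n(\widehat\delta_n-\delta)=O_P(1)$ has Lebesgue measure zero.
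\end{itemize}
\end{theo}

\begin{proof}
When $k_n-\log_4n\to-\infty$, we may replace $k_n$ by $\max(k_n,4)$, which lies on step $0$ in both parts.

(a) Here $r=4$, so for $\nu=0$ we can take $f(j)=(j,j^2,j^3,j^4)\tr$. The estimator $\widetilde\theta_n$ is a smooth local inverse of $a$, evaluated at $\overline f_n$. Hence $\mathbb D=\dot a^{-1}\Sigma(\dot a^{-1})\tr=J_0^{-1}$. If $k_n-\log_4n\to+\infty$, then $\min(k_n,\lfloor0.8\log n\rfloor)$ lies on step $1$. Apply Theorems \ref{bound} and \ref{strict}.

(b) It suffices to show that, for each integer $M\ge1$, the Borel set
\[
A=\big\{\theta\in\Theta:\ \delta\ge1/7,\ \ \PP_\theta\big(\sqrt n|\widehat\delta_n-\delta|\le M\big)\ge3/4\ \text{ for all }n\big\}
\]
is null. If it is not, take a density point $\theta\in A$ and the vector $h$ of Lemma \ref{reg}(d). There are $h_n\to3Mh$ such that $\theta_n=\theta+h_n/\sqrt n\in A$. By Theorem \ref{main}, the likelihood ratio of $T_n$ tends to $1$ in probability. Hence the total variation distance between $Q_{n,\theta_n}$ and $Q_{n,\theta}$ tends to zero. For large $n$, however, the events $\{\sqrt n|\widehat\delta_n-\delta_n|\le M\}$ and $\{\sqrt n|\widehat\delta_n-\delta|\le M\}$ are disjoint, and they have probability at least $3/4$ under the respective laws. This is a contradiction.
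\end{proof}

\begin{theo}\label{eff}
Let $\mathcal K\subset\Theta$ be compact.
\begin{itemize}
\item[(a)] There is a constant $C_{\mathcal K}$ such that, if $k_n\ge C_{\mathcal K}\log n$, some estimator satisfies $\sup_n\sup_{\theta\in\mathcal K}n\E_\theta|\widehat\theta_n-\theta|^2<\infty$.
\item[(b)] If $k_n/\log n\to\infty$, some estimator is efficient at every point of $\mathcal K$. Otherwise no estimator is efficient at any point of $\Theta$.
\end{itemize}
\end{theo}

\begin{proof}
(a) Let $a_b(\theta)$ be the vector of probabilities of the residue classes modulo $2^b$, and let $\mathcal K'\subset\Theta$ be a compact neighbourhood of $\mathcal K$. We claim that, for some $b$,
\begin{equation}\label{lip}
|a_b(\theta)-a_b(\theta')|_1\ge|\theta-\theta'|/b,\qquad\theta,\theta'\in\mathcal K' .
\end{equation}
Suppose that for each $b$ a pair $\theta_b\ne\theta_b'$ violates this. Pass to a subsequence along which $\theta_b\to\theta$, $\theta_b'\to\theta'$ and $(\theta_b-\theta_b')/|\theta_b-\theta_b'|\to h$. Note that the left side of (\ref{lip}) is nondecreasing in $b$. If $\theta\ne\theta'$, we obtain $a_b(\theta)=a_b(\theta')$ for every $b$. Then $p_\theta=p_{\theta'}$, which is impossible by (\ref{qua}). If $\theta=\theta'$, we obtain $\dot a_b(\theta)h=0$ for every $b$. Then $h\tr s$ is orthogonal to all functions of period $2^b$ and so vanishes, contrary to Lemma \ref{reg}(c). This proves (\ref{lip}).

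By Lemma \ref{norm} with $t=0$, the statistic $T_{n,k}$ determines the sample frequencies modulo $2^b$ whenever
\begin{equation}\label{exact}
k\ge2^{b-1}\log_2(2n).
\end{equation}
Let $\theta_n^*\in\mathcal K$ minimize the $\ell^1$-distance from $a_b(\cdot)$ to the vector of relative frequencies. By (\ref{lip}), this estimator has the required risk.

(b) Let $k_n/\log n\to\infty$. For each large $b$, (\ref{lip}) shows that $\dot a_b$ has rank $4$ on $\mathcal K$. Use (\ref{onestep}) with initial estimator $\theta_n^*$, and with $f$ the indicators of the nonzero classes modulo $2^b$. The resulting estimator satisfies
\[
\sqrt n\big(\widehat\theta_n^{(b)}-\theta\big)=G_n\psi_{b,\theta}+o_P(1)
\]
uniformly in $\theta\in\mathcal K$. Here $\psi_{b,\theta}=[\E(s_bs_b\tr)]^{-1}s_b$, and $s_b$ is the projection of $s$ onto the functions of period $2^b$. Choose $b=b_n\to\infty$ so slowly that the remainder still tends to zero uniformly and (\ref{exact}) holds for large $n$. Since $\psi_{b,\theta}\to I^{-1}s$ in $L^2(p_\theta)$, this estimator is efficient.

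If $k_n/\log n\not\to\infty$, then $k_n\le c\log n$ along a subsequence, where we may take $c_\nu<c<c_{\nu+1}$ for some finite $\nu$ with $J_\nu$ nonsingular. By Theorem \ref{main} for $\lceil c\log n\rceil$ moments, the convolution theorem applies along this subsequence with the matrix $J_\nu^{-1}$. By Lemma \ref{reg}(c), $J_\nu^{-1}-I^{-1}$ is positive definite. So no estimator is efficient.
\end{proof}

\section{Hypothesis Testing}\label{sec5}

When the sixth moment is finite and the eighth is not, the first threshold decides whether all alternatives at distance $n^{-1/2}$ can be detected. Here there is no exceptional set of parameters.

\begin{theo}\label{test}
Let $\theta\in\Theta$ with $1/7\le\delta<1/5$, and consider the simple null hypothesis that the parameter equals $\theta$.
\begin{itemize}
\item[(a)] If $k_n-\log_4n\to-\infty$, there is $h\ne0$ with the following property. For every sequence of tests based on $T_n$ and every $t\in\R$, the power at $\theta+th/\sqrt n$ differs from the size by $o(1)$.
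\item[(b)] The matrix $J_1$ is positive definite. If $k_n-\log_4n\to+\infty$, there is a statistic based on $T_n$ whose limit law under $\theta+h/\sqrt n$ is $\chi^2_4$ with noncentrality $h\tr J_1h$, for every $h$.
\end{itemize}
\end{theo}

\begin{proof}
Part (a) follows from Theorem \ref{main}, applied to $\max(k_n,3)$ moments, and Lemma \ref{reg}(d).

For (b), Lemma \ref{seen} gives functions $A_n$ of $T_n$ with $A_n=G_n(\Pi_1s)+o_P(1)$. If $J_1$ is positive definite, then $A_n\tr J_1^{-1}A_n$ has the stated limit by Le Cam's third lemma. Suppose instead that $h\tr s\perp V_1$ for some $h\ne0$. Here $r=3$. The derivative of $\mu$ in the direction $h$ is zero, so $q$ and $\underline q$ have the same derivative $Q$. It is a nonzero polynomial of degree at most two.

By (\ref{rec}), the covariance identity
\begin{equation}\label{stein}
\E\big[\underline q(X)g(X)-q(X)g(X+1)\big]=0
\end{equation}
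holds near $\theta$ for $g(j)=j,\ j^2,\ (-1)^j$ and $j(-1)^j$. In each case the integrand belongs to $V_1$. Differentiating in the direction $h$ therefore gives $\E[Q(X)(g(X+1)-g(X))]=0$.

Put $y=j-\mu$ and $\tau=\mu_3/\mu_2$, and regard all polynomials as polynomials in $y$. Let $L(P)=\E[(-1)^XP(X-\mu)]$. The first two choices of $g$ show that $Q$ is a multiple of $y^2-\tau y-\mu_2$. The last two give $L(Q)=L(yQ)=0$. For these last two choices, (\ref{stein}) itself gives $L(u)=L(yu-y/2)=0$, where by (\ref{mom})
\[
u=q+\underline q=2\delta y^2+(1-2\delta)\tau y+2(1-\delta)\mu_2 .
\]
Reducing modulo $Q$, we obtain
\[
2\mu_2L(1)+\tau L(y)=0,\qquad\tau\mu_2L(1)+\big(\tau^2+2\mu_2-\tfrac12\big)L(y)=0 .
\]

The determinant of this system is $\mu_2(\tau^2+4\mu_2-1)$. If it were zero, then $\mu_2\le1/4$. Choose $y\in\Z-\mu$ with $1\le|y|\le2$ and $\tau y\le0$. We would have
\[
0<2\min(q,\underline q)=u-|y|\le2\delta y^2-|y|+(1-\delta)/2 .
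\]
The right side is convex in $|y|$, and it is negative at $|y|=1$ and $|y|=2$ because $\delta<1/5$. So the determinant is not zero, and $L(1)=L(y)=0$.

Thus the characteristic function of $X$ and its derivative both vanish at $\pi$. By (\ref{stein}) with $g(j)=e^{itj}$, the characteristic function solves a homogeneous linear differential equation of second order, with leading coefficient $\delta(e^{it}-1)$. It must then vanish on all of $(0,2\pi)$, which contradicts its continuity at $0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Af} Afendras, G. (2011). Moment-based inference for Pearson's quadratic $q$ subfamily of distributions. arXiv:1104.0040.

\bibitem{ABP} Afendras, G., Balakrishnan, N. and Papadatos, N. (2014). Orthogonal polynomials in the Cumulative Ord family and its application to variance bounds. arXiv:1408.1849.

\bibitem{BV} Bombieri, E. and Vaaler, J.D. (1987). Polynomials with low height and prescribed vanishing. In \emph{Analytic Number Theory and Diophantine Problems}, Birkh\"auser, 53--73.

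\bibitem{BM} Borwein, P. and Mossinghoff, M.J. (2000). Polynomials with height 1 and prescribed vanishing at 1. \emph{Experiment. Math.} {\bf 9}, 425--433.

\bibitem{Bo} Boyd, D.W. (1997). On a problem of Byrnes concerning polynomials with restricted coefficients. \emph{Math. Comp.} {\bf 66}, 1697--1703.

\bibitem{DS} Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. \emph{Ann. Statist.} {\bf 26}, 363--397.

\bibitem{EFGPS} Ebner, B., Fischer, A., Gaunt, R.E., Picker, B. and Swan, Y. (2023). Stein's method of moments. arXiv:2305.19031.

\bibitem{ES} Erd\H{o}s, P. and Szekeres, G. (1959). On the product $\prod_{k=1}^n(1-z^{a_k})$. \emph{Acad. Serbe Sci. Publ. Inst. Math.} {\bf 13}, 29--34.

\bibitem{Fi} Fisher, R.A. (1922). On the mathematical foundations of theoretical statistics. \emph{Philos. Trans. Roy. Soc. London A} {\bf 222}, 309--368.

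\bibitem{Ha} Hansen, L.P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} {\bf 50}, 1029--1054.

\bibitem{Ja} Jarrett, R.G. (1984). Bounds and expansions for Fisher information when the moments are known. \emph{Biometrika} {\bf 71}, 101--113.

\bibitem{Ka} Kagan, A.M. (1976). Fisher information contained in a finite-dimensional linear space, and a correctly posed version of the method of moments. \emph{Probl. Peredachi Inf.} {\bf 12}(2), 20--42.

\bibitem{LY} Le Cam, L. and Yang, G.L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} {\bf 16}, 483--520.

\bibitem{Ord} Ord, J.K. (1968). The discrete Student's $t$ distribution. \emph{Ann. Math. Statist.} {\bf 39}, 1513--1516.

\bibitem{Va} van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem{VW} van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

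\end{thebibliography}
\end{document}
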